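\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\CS}{\mathcal{S}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\cost}{\mathit{cost}}

\title{Simplifying the Hardness of Table Compression with Vertex Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of grouping and ordering a set of strings so that LZ77
parses them into as few phrases as possible. Buchsbaum, Fowler, and Giancarlo
[SODA'02] proved that this problem, and with it column-major table
compression, is MAX-SNP hard when the alphabet is part of the input. We give
a simpler proof of their theorem, by reduction from bounded-degree vertex
cover. It uses one string per vertex and one lemma. In every arrangement of
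the strings, the number of phrases is a fixed offset plus the size of a vertex
cover that can be read off directly, so solutions need not be put into any
canonical form. The proof applies to tables with any fixed number of rows
from seven up.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Table Compression}

A table of fixed-length records often compresses better if its columns are
split into groups and the groups are compressed separately. Buchsbaum et
al.~\cite{bccfm} built a compressor on this observation. Buchsbaum, Fowler,
and Giancarlo \cite{bfg} gained more by also permuting the columns, and they
asked how hard it is to find the best arrangement.

Their main complexity theorem \cite[Theorem 6.7]{bfg} concerns LZ77
\cite{zl77}, with cost measured in phrases and an alphabet that may grow with
the instance. It states that optimally arranging a set of strings into
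ordered batches is MAX-SNP hard. Taking the strings as columns gives the same
result for tables read in column-major order. Neither problem, therefore, has
a polynomial-time approximation scheme unless P $=$ NP \cite{almss}. (They
also prove separate results on run length encoding, which we do not revisit.)

Their proof, the only earlier one we know of, starts from the bounded-degree
traveling salesman problem with distances 1 and 2 \cite{py93}. After
eliminating vertices of outdegree one, it assigns a periodic string to each
vertex and each edge. Three lemmas determine how these strings parse next to
one another. An arbitrary arrangement need not describe a tour, so a
two-phase algorithm rewrites it into a standard form. A charging argument
shows that the rewriting adds no phrases, and a last lemma counts the phrases
of the result.

\subsection{First Occurrences and Covers}

A reduction from the traveling salesman problem must control which strings are
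adjacent. LZ77, however, also responds to something easier to control:
whether a symbol has appeared before.

Give each vertex of a graph a string that mentions its incident edges.
However the strings are arranged, each edge is mentioned first by one of its
endpoints. The vertices that are first to mention some edge thus form a
vertex cover. It suffices to design strings that cost one extra phrase if
they contain a new edge symbol, regardless of how many they contain.

Parity does this. If no pair of adjacent symbols repeats, LZ77 advances by
one position at a new symbol and by two at an old one. Put the edge symbols
in the even positions and a filler symbol before each. The parser then steps
from edge to edge until it meets a new one. There it slips to the odd
positions, at the price of one phrase, and it stays on them to the end of the
string.

Vertex cover has long been used to prove compression problems hard, for
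instance by Storer and Szymanski \cite{ss82} for macro schemes and by Charikar
et al.~\cite{c+05} for grammars. It has been applied to optimal parsing in
variants of Lempel-Ziv coding by De Agostino and Storer \cite{ds96}, Bannai et
al.~\cite{b+23}, and Cicalese and Ugazio \cite{cu24}. The construction of
Bannai et al.\ for LZ-End is the closest to ours. One of its blocks
interleaves a vertex with its incident edges and admits two staggered parsings
that differ by one phrase. In those works the text is given, and the cover
is encoded in the choice of a parsing or grammar. Here the parser has no
choice, and the order of the strings must force its behavior. Ending a string
with a private marker is a standard device, also used by Buchsbaum, Fowler,
and Giancarlo \cite{bfg}.

\subsection{Method and Results}

In Section \ref{sec:frame}, we state the string and table problems. In
Section \ref{sec:lz77}, we prove both MAX-SNP hard in the setting of the
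original theorem: LZ77, phrase counts, and an alphabet given with the input.
The one result we take from the literature is the MAX-SNP hardness of
bounded-degree vertex cover, which replaces that of the traveling salesman
problem as the starting point. The analysis of LZ77 consists of two explicit
parsings of a single string. We close with some open problems in Section
\ref{sec:conc}.

\section{Schedules of Strings and Tables}
\label{sec:frame}

We follow the framework of Buchsbaum, Fowler, and Giancarlo \cite{bfg}.

LZ77 cuts a string $z$ into {\em phrases} from left to right. To form the
next phrase, it takes the longest prefix of the unparsed text that also has an
occurrence starting earlier in $z$, and it appends the symbol that follows.
The copied prefix may be empty, and it may overlap its earlier occurrence. If
it reaches the end of $z$, nothing is appended.

Let $X$ be a finite set of strings over an alphabet given with the input. A
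{\em schedule} $\CS$ partitions $X$ into ordered subsets, called
{\em batches}. The strings of each batch are catenated in order, and the
result is parsed by LZ77 independently of the other batches. We write
$\cost(\CS)$ for the total number of phrases.

\begin{problem}
\label{pr:sched}
Given $X$, compute a schedule of least cost.
\end{problem}

Reading a group of table columns in column-major order amounts to catenating
them. The table problem is thus the case in which all strings have the same
length, the number of rows.

\begin{problem}
\label{pr:col}
Given a table, compute a least-cost schedule of its columns.
\end{problem}

\section{Complexity with LZ77}
\label{sec:lz77}

An {\em L-reduction} \cite{py91} from one optimization problem to another
consists of polynomial-time maps $f$ and $g$ and constants $\alpha,\beta>0$.
The map $f$ sends each instance $a$ of the first problem to an instance $f(a)$
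of the second, $g$ sends each solution $y$ of $f(a)$ to a solution $g(y)$ of
$a$, and
\begin{itemize}
\item[(i)] $\opt(f(a))\leq\alpha\cdot\opt(a)$;
\item[(ii)] $|\cost(g(y))-\opt(a)|\leq\beta\cdot|\cost(y)-\opt(f(a))|$.
\end{itemize}
If the first problem is MAX-SNP hard, then so is the second.

A {\em vertex cover} of a simple, undirected graph is a set of vertices that
contains an endpoint of every edge. Let VC($\Delta$) be the problem of
finding a smallest vertex cover in a graph of maximum degree at most $\Delta$.
Papadimitriou and Yannakakis \cite{py91} prove that VC($\Delta$) is MAX-SNP
hard for some constant $\Delta$, and Alimonti and Kann \cite{ak00} show by a
further L-reduction that one may take $\Delta=3$.

\subsection{Problem \ref{pr:sched}}

Let $G$ be an instance of VC($\Delta$). Isolated vertices cover nothing, so
we discard them. Let $n$ and $m$ be the numbers of vertices and edges, $d(v)$
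the degree of vertex $v$, and $\tau$ the size of a smallest vertex cover.
Then
\begin{equation}
\label{eq:size}
n\leq 2m \qquad\text{and}\qquad m\leq\Delta\tau .
\end{equation}

Our alphabet has a symbol $e$ for each edge $e$ and two symbols, $v$ and
$\$_v$, for each vertex $v$. If $e_1,\ldots,e_d$ are the edges incident to
$v$, in any fixed order, let
\[
x_v \;=\; v\,e_1\;v\,e_2\;\cdots\;v\,e_d\;\$_v .
\]
The input to Problem \ref{pr:sched} is the set $X(G)$ of these $n$ strings.

Given a schedule $\CS$ of $X(G)$, say that $v$ {\em introduces} edge $e$ if
$x_v$ is the first string of its batch to contain $e$. Let $I(\CS)$ be the
set of vertices that introduce at least one edge.

\begin{lemma}
\label{lem:parse}
In any schedule $\CS$ of $X(G)$, no phrase extends from one string into the
next, and $x_v$ is parsed into $d(v)+2$ phrases if $v\in I(\CS)$ and into
$d(v)+1$ phrases otherwise.
\end{lemma}
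\begin{proof}
The marker that ends a string occurs nowhere else, so it cannot be copied and
must end a phrase. This proves the first claim.

Now let $z$ be the catenation of the batch containing $x_v$, and write
$d=d(v)$. The pairs of adjacent symbols in $x_v$ are $ve_i$ for $i\leq d$,
$e_iv$ for $i<d$, and $e_d\$_v$. They are distinct. None occurs within
another string, since each contains $v$ or $\$_v$, and none straddles two
strings, since none begins with a marker. Each thus occurs only once in $z$.
Hence a phrase starting in $x_v$ has length one if its first symbol has not
appeared earlier in $z$, and length two otherwise.

The first $v$ in $x_v$ is new, the later ones are not, and $e_i$ is new
exactly when $v$ introduces it. If $v$ introduces no edge, the parsing of
$x_v$ is therefore
\[
v \mid e_1v \mid \cdots \mid e_{d-1}v \mid e_d\$_v ,
\]
with $d+1$ phrases. Otherwise, let $j$ be the least index such that $v$
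introduces $e_j$. The parsing is
\[
v \mid
\underbrace{e_1v \mid \cdots \mid e_{j-1}v}_{j-1\text{ phrases}}
\mid e_j \mid
\underbrace{ve_{j+1} \mid \cdots \mid ve_d}_{d-j\text{ phrases}}
\mid \$_v ,
\]
with $d+2$ phrases.
\end{proof}

\begin{theorem}
\label{thm:sched}
Problem \ref{pr:sched}, minimizing the number of LZ77 phrases over an alphabet
given with the input, is MAX-SNP hard.
\end{theorem}
\begin{proof}
We show that $f(G)=X(G)$ and $g(\CS)=I(\CS)$, both computable in polynomial
time, form an L-reduction from VC($\Delta$). Let $N=\sum_v(d(v)+1)=2m+n$. By
Lemma \ref{lem:parse}, every schedule $\CS$ satisfies
\begin{equation}
\label{eq:cost}
\cost(\CS)=N+|I(\CS)| .
\end{equation}

Each edge occurs in some batch, and the first string of that batch to contain
it belongs to one of its endpoints. Thus $I(\CS)$ is a vertex cover, and
$\cost(\CS)\geq N+\tau$.

Conversely, let $K$ be a vertex cover of size $\tau$, and let $\CS^*$ consist
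of one batch in which the strings of the vertices in $K$ come first. A vertex
outside $K$ has all its neighbors in $K$ and so introduces no edge. Thus
$I(\CS^*)\subseteq K$, and $\cost(\CS^*)\leq N+\tau$.

It follows that $\opt(X(G))=N+\tau$. By (\ref{eq:size}), this is at most
$(4\Delta+1)\tau$, which gives (i). By (\ref{eq:cost}), every schedule has
$|I(\CS)|-\tau=\cost(\CS)-\opt(X(G))$, which gives (ii) with
$\beta=1$.\footnote{As in the phrase counts of \cite{bfg}, we charge nothing
for an end-of-input character. Charging it adds one phrase per batch. The
optimum becomes $N+\tau+1$, and the reduction stands with $\alpha=4\Delta+2$
and $\beta=1$.}
\end{proof}

Since $\CS^*$ has one batch, the proof also applies when only single-batch
schedules are allowed. Since no phrase copies more than one symbol, it
applies as well to the version of LZ77 that forbids overlapping copies.

\subsection{Problem \ref{pr:col}}

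To obtain a table, we pad the strings to a common length.

\begin{theorem}
\label{thm:col}
For every fixed $r\geq 7$, Problem \ref{pr:col} is MAX-SNP hard for tables of
$r$ rows over an alphabet given with the input.
\end{theorem}
\begin{proof}
Take $\Delta=3$, so that $|x_v|=2d(v)+1\leq r$. Extend each $x_v$ to a column
of length $r$ by appending further markers, each used only once in the table.
An added marker is new and follows the end of a phrase, so it is a phrase by
itself, and the proof of Lemma \ref{lem:parse} gives the same parsing of $x_v$
as before. Equation (\ref{eq:cost}) therefore holds with $N$ increased by the
number of added markers, and (ii) follows as in Theorem \ref{thm:sched}. No
schedule has more phrases than the table has entries, so by (\ref{eq:size})
the optimum is at most $rn\leq 6r\tau$. This gives (i).
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have shown that the MAX-SNP hardness of scheduling strings for LZ77 arises
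already from deciding which string is first to contain each symbol. Long
matches, matches across string boundaries, and the freedom to use several
batches are all unnecessary for it.

Like the original reduction, ours uses a growing alphabet and counts phrases.
It does not settle the complexity for a fixed alphabet, for costs measured in
bits, or for LZ77 on tables read in row-major order. Nor does it answer the
question of Buchsbaum, Fowler, and Giancarlo whether table compression can be
approximated within a constant factor.

\end{document}
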